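# On the Complexity of Bilevel Knapsack Problems with a Follower of Guaranteed Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zare, Prokopyev and Sauré proved that the bilevel knapsack problem stays NP-hard when the follower uses any locally optimal heuristic. We ask how inexact the follower must be before this hardness can disappear. Suppose that the leader's variables are continuous, that there are $n$ items, and that the follower secures a fraction $\alpha(n)$ of his optimal profit, where $\alpha$ is nonincreasing and efficiently computable. If $\alpha(n)\ge n^{-1+\delta}$ for a constant $\delta>0$, then the leader's problem is strongly NP-hard for every such follower, even with unit weights and a linear objective. If $\alpha(n)=O(\log n/n)$, then some polynomial-time follower makes it polynomially solvable. If $\alpha(n)=\omega(\log n/n)$, then no follower does, unless circuit satisfiability has a randomized algorithm that is subexponential in the number of inputs. In this last regime, with $\alpha$ bounded away from one, the best randomized running time over all such followers is $\beta^{\sigma n}$, up to polynomial factors and an arbitrarily small change in $\sigma$. Here $\beta=1+\alpha(1-\alpha)^{1/\alpha-1}$, and $2^\sigma$ is the optimal base for circuit satisfiability. For locally optimal followers the same holds with $\beta=2$.

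**Key words:** Bilevel Optimization, Inexact Follower, Knapsack Problem, Approximation Algorithms, Computational Complexity

## 1. Introduction

**Motivation.** A leader in a bilevel problem has to anticipate a follower, who in practice often runs a heuristic. (The leader is "she" and the follower is "he" throughout.) Zare et al. (2020) model this situation by a set $\mathcal H$ of possible reaction algorithms, against which the leader hedges in a robust, $\Gamma$-robust or probabilistic sense. Their main complexity result, Proposition 5, concerns the bilevel knapsack problem (**BKP**). It states that **BKP** is NP-hard for every reaction algorithm that satisfies a local optimality condition, their Assumption A5.

That result is proved by a reduction from SUBSET SUM with binary leader variables and a bilinear objective. It leaves room for a pseudo-polynomial algorithm, and it does not address continuous decisions. It also does not cover approximation algorithms that violate A5. Most importantly, it does not say whether a sufficiently poor follower is easier to lead, or how poor he must be.

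Sharper results are known for particular followers. With an exact follower, several bilevel knapsack and pricing problems are $\Sigma_2^p$-complete (Caprara et al. 2014, Grüne et al. 2025). Briest et al. (2012) prove strong NP-hardness of pricing against one greedy min-knapsack algorithm, and Pferschy et al. (2021) analyze several greedy followers in a Stackelberg knapsack game. Shi et al. (2023) study $k$-optimal followers. Besançon et al. (2021) and Gan et al. (2023) study followers who choose a near-optimal response adversarially. Buchheim and Duer (2026) classify bilevel linear programs with an exact follower by the dimensions of his problem. Each of these works fixes the rule by which the follower responds. We are not aware of a result that bounds the leader's complexity for all followers with a given approximation guarantee.

**Objectives and assumptions.** We measure the leader's complexity as a function of the follower's guarantee $\alpha(n)$, where $n$ is the number of items. The leader's variables are continuous and range over a polytope. Her problem would thus be a linear program if the follower's response were fixed, and all hardness is due to his reaction. Our lower bounds assume nothing about the follower except his guarantee, and they need it only when the knapsack constraint is slack. Followers that satisfy A5 correspond to $\alpha=1$.

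**Main contributions.** First, we show that every follower with $\alpha(n)\ge n^{-1+\delta}$, for a constant $\delta>0$, makes the leader's problem strongly NP-hard and hard to approximate (Theorem 1). This holds with unit weights, a linear objective and the unit cube as the leader's feasible set. The case $\alpha=1$ already strengthens Proposition 5 of Zare et al. (2020), and it applies to all three of their models.

Second, we locate the point at which hardness can end. It is $\alpha(n)=\Theta(\log n/n)$, provided that circuit satisfiability has no randomized algorithm that is subexponential in the number of inputs (Corollary 1).

Third, we determine the optimal exponential running time above this point, for guarantees bounded away from one and for the class of A5 followers (Corollary 2). The answer is expressed through the exponent of circuit satisfiability and is valid whatever that exponent is. The lower bound is a randomized reduction that works for all followers at once (Theorem 2). The upper bound is attained by a polynomial-time follower that we construct (Theorem 3).

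Several ingredients come from other areas. The base $\beta$ is that of approximate brute-force search, which Esmer et al. (2022, 2023) proved optimal for subset minimization with a membership oracle. Our lower bound concerns explicitly given instances and allows $\alpha$ to tend to zero. The idea that a good approximation algorithm has many outputs, among which a hard problem can be embedded, is used in mechanism design by Papadimitriou et al. (2008). Marx (2013) used hashing and codes to prove parameterized inapproximability for monotone and antimonotone circuits. Our reduction follows that general plan, but it needs a code of optimal rate that a small monotone circuit can decode. Further credits are given where the ideas are used.

**Organization of the paper.** Section 2 describes the model. Section 3 gives the lower bounds. Section 4 constructs followers that attain them and derives the threshold. Section 5 concludes, and the appendix contains the proofs.

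## 2. Modeling Framework for a Follower of Guaranteed Accuracy

We consider **BKP** with continuous upper-level variables:

$$
\min_{\mathbf y\in\mathcal Y}\ f(\mathbf y,\mathbf x):=g(\mathbf y)^\top\mathbf x+t(\mathbf y),
$$

where $\mathbf x$ is the follower's answer to

$$
\max\{c(\mathbf y)^\top\hat{\mathbf x}:\ w^\top\hat{\mathbf x}\le d,\ \hat{\mathbf x}\in\{0,1\}^n\}.
$$

The set $\mathcal Y\subseteq\mathbb R_+^{n_1}$ is a nonempty polytope given by inequalities. The maps $g$ and $c$ are affine, $t$ is linear, and $w$ and $d$ are positive. All data are rational, and $|I|$ is the encoding length of the input. We write $[n]=\{1,\dots,n\}$, identify binary vectors with sets, and put $c(X)=\sum_{i\in X}c_i$. The symbol $\log$ denotes the base-two logarithm.

### 2.1. Inexact Follower

A *reaction algorithm* $h$ assigns a feasible response $\mathbf x^h(\mathbf y)$ to each instance and each $\mathbf y\in\mathcal Y$. Fix a nonempty finite set $\mathcal H$ of such algorithms. The models **RBP**, **Γ-RBP** and **PBP** of Zare et al. (2020) minimize, respectively, the largest, the $\Gamma$-th smallest and a weighted average of the values $f(\mathbf y,\mathbf x^h(\mathbf y))$, $h\in\mathcal H$. Fix any one of these models and denote its objective by $F$. Then

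$$
\min_{h\in\mathcal H}f(\mathbf y,\mathbf x^h(\mathbf y))\ \le\ F(\mathbf y)\ \le\ \max_{h\in\mathcal H}f(\mathbf y,\mathbf x^h(\mathbf y)).\tag{1}
$$

The *leader's problem* is to decide, for a given instance and a rational $\theta$, whether $F(\mathbf y)\le\theta$ for some $\mathbf y\in\mathcal Y$. For $\mathcal H=\{h\}$ this is the decision version of **BKP** with follower $h$.

Throughout, $\alpha$ is a nonincreasing function from the positive integers to the rationals in $(0,1]$, computable in time polynomial in $n$.

**Definition 1.** An instance is *slack* if $w_i=1$ for all $i$ and $d=n$. A reaction algorithm $h$ is *$\alpha$-accurate* if, on every slack instance and for every $\mathbf y\in\mathcal Y$,

$$
c(\mathbf y)^\top\mathbf x^h(\mathbf y)\ \ge\ \alpha(n)\sum_{i=1}^n\max\{c_i(\mathbf y),0\}.
$$

Every $\alpha$-approximation algorithm for the knapsack problem is $\alpha$-accurate. An $\alpha$-accurate algorithm may also read the leader's objective, and it need not be efficient or even computable.

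Assumption A5 requires that (i) no item of nonpositive profit is packed, and (ii) no unpacked item can be added without exceeding the capacity. We read (ii) as referring to items of positive profit, since otherwise it contradicts (i). On a slack instance an A5 algorithm packs exactly the items of positive profit, so it is $1$-accurate. This covers every greedy rule that skips items of nonpositive profit, however poor its worst-case ratio.

### 2.2. Two Benchmarks

For $\alpha\in(0,1]$, with the convention $0^0=1$, define

$$
\lambda(\alpha)=\alpha(1-\alpha)^{1/\alpha-1},\qquad \beta(\alpha)=1+\lambda(\alpha),\qquad
Q(n,\alpha)=\max_{1\le s\le n}\ \binom{n}{\lceil\alpha s\rceil}\Big/\binom{s}{\lceil\alpha s\rceil}.
$$

**Lemma 1.** *The function $\beta$ is continuous and increasing, with $\beta(1)=2$. It satisfies $\alpha/(2e)\le\ln\beta(\alpha)\le\alpha$, and $\ln\beta(\alpha)/\alpha\to1/e$ as $\alpha\to0$. Moreover, $Q(n,\alpha)\ge\beta(\alpha)^n/(n+1)$.*

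The next example shows why $\beta$ is relevant.

**Example 1.** Take the slack instance with $\mathcal Y=[0,1]^n$ and $c_i(\mathbf y)=1-(n+1)y_i$. For any $s$-set $S$, the leader can give profit $1$ to the items in $S$ and profit $-n$ to the others. An $\alpha$-accurate follower then packs at least $k=\lceil\alpha s\rceil$ items, all from $S$. One such response lies in at most $\binom{n-k}{s-k}$ sets $S$. The follower therefore has at least $\binom ns/\binom{n-k}{s-k}=\binom nk/\binom sk$ distinct responses. For the best $s$, this is at least $\beta(\alpha)^n/(n+1)$. ■

The second benchmark is CIRCUIT SAT: given a Boolean circuit $\varphi$ with $m$ inputs and size $|\varphi|$, decide whether some input makes it true. All randomized algorithms below have bounded error.

**Definition 2.** Let $\sigma\in[0,1]$ be the infimum of all $\delta$ such that CIRCUIT SAT has a randomized algorithm with running time $2^{\delta m}|\varphi|^{O(1)}$.

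We do not use the Exponential Time Hypothesis, whose refutation has recently been announced (OpenAI 2026). That hypothesis concerns formulas with clauses of bounded width. For general circuits we know of no algorithm with running time $2^{o(m)}|\varphi|^{O(1)}$. In the deterministic setting, the absence of one is a known reformulation of $\mathrm{FPT}\ne\mathrm{W[P]}$ (Abrahamson et al. 1995).

## 3. Hardness for Every Accurate Follower

Both reductions use slack instances with the objective $f=-\sum_i x_i$, so the leader wants many items to be packed. They rely on the follower only through the following observation.

**Lemma 2.** *Consider a slack instance and a decision $\mathbf y$ with $c_i(\mathbf y)\le1$ for all $i$. Every response $X$ of an $\alpha$-accurate algorithm satisfies*

$$
X\subseteq\{i:c_i(\mathbf y)\ge1-n\}\qquad\text{and}\qquad|X|\ge\alpha(n)\,|\{i:c_i(\mathbf y)=1\}|.
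$$

### 3.1. Strong NP-hardness

**Theorem 1.** *Let $\delta>0$, let $\alpha(n)\ge n^{-1+\delta}$ for all large $n$, and let every $h\in\mathcal H$ be $\alpha$-accurate. Then the leader's problem is strongly NP-hard. This holds on slack instances in which $\mathcal Y$ is a unit cube, $f=-\sum_ix_i$, and each leader variable affects two profits.*

*On these instances, let $z^*=\min F$. For any fixed $\eta\in(0,\delta)$, no polynomial-time algorithm finds a decision $\mathbf y$ with $F(\mathbf y)\le z^*/(\alpha(n)n^{1-\eta})$, unless $\mathrm P=\mathrm{NP}$.*

In particular, every A5 follower makes the problem hard to approximate within $n^{1-\eta}$. The proof encodes independent sets by linear inequalities, in the spirit of Amaldi and Kann (1995). The inapproximability of independent set then absorbs the follower's inaccuracy.

### 3.2. A Reduction from Circuit Satisfiability

For weaker followers, and for exact exponents, we need a different argument.

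**Theorem 2.** *Let $\alpha(n)=\omega(\log n/n)$, and let every $h\in\mathcal H$ be $\alpha$-accurate. Suppose that, for a constant $\delta\ge0$, a randomized algorithm solves the leader's problem on slack instances with $f=-\sum_ix_i$ in time $\beta(\alpha(n))^{\delta n}|I|^{O(1)}$. Then CIRCUIT SAT has a randomized algorithm with running time $2^{(\delta+o(1))m}|\varphi|^{O(1)}$. In particular, $\delta\ge\sigma$.*

The reduction passes through *monotone circuits*, which have AND and OR gates of arbitrary fan-in. An empty AND is true and an empty OR is false. Let $C$ be such a circuit with inputs $e_1,\dots,e_n$. We call $S\subseteq[n]$ *admissible* if $C$ is true when $e_i=0$ for $i\in S$ and $e_i=1$ for $i\notin S$. Subsets of admissible sets are admissible.

The first step adapts the classical simulation of circuits by linear inequalities (Dobkin et al. 1979).

**Lemma 3.** *Given a monotone circuit for which $\emptyset$ is admissible, one can construct in polynomial time a slack instance with $n$ items and $f=-\sum_ix_i$ that has two properties:*

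*(i) every response of an $\alpha$-accurate algorithm is admissible;*

*(ii) for every admissible $S$, there is a decision to which all $\alpha$-accurate algorithms respond with at least $\alpha(n)|S|$ items.*

The second step is the core of the argument.

**Lemma 4.** *Let $\varphi$ be a circuit with $m$ inputs. Let $1\le k\le s\le n$ be integers with $\binom nk\ge2^m\binom sk$ and $1\le\log n\le m$. In randomized time $2^{O(\sqrt{m\log n})}|\varphi|^{O(1)}$ one can construct a monotone circuit with $n$ inputs such that:*

*(i) if $\varphi$ is satisfiable, then some set of size at least $s$ is admissible;*

*(ii) if $\varphi$ is unsatisfiable, then with probability at least $9/10$ no set of size $k$ is admissible.*

The leader encodes an assignment as a set of at least $s$ profitable items, and the follower may discard all but $k$ of them. He thus acts as an adversarial erasure channel. We use a random code that can be list-decoded from such erasures (cf. Guruswami 2003). It is built block by block, which lets a small monotone circuit carry out the decoding.

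## 4. Followers That Attain the Bounds

### 4.1. Two Followers

The first follower restricts himself to a family of solutions that does not depend on the profits, and he optimizes exactly over it. The family is nearly as small as Example 1 permits.

**Theorem 3.** *Let $\sup_n\alpha(n)<1$ and $\varepsilon>0$. There is a deterministic polynomial-time $\alpha$-approximation algorithm $h$ for the 0–1 knapsack problem, which reads only $(c,w,d)$, with the following property. On arbitrary instances, the leader's problem for $\mathcal H=\{h\}$ can be solved*

*(i) deterministically in time $\beta(\alpha(n))^{(1+\varepsilon)n}|I|^{O(1)}$, and*

*(ii) by a randomized algorithm in time $\beta(\alpha(n))^{(\sigma+\varepsilon)n}|I|^{O(1)}$.*

*The degrees of the polynomials may depend on $\varepsilon$ and $\alpha$.*

The construction combines the partitioning technique of Halldórsson (2000) with a rounding of the weights similar to that of Dobzinski and Nisan (2010). It also uses the next lemma, a maximization counterpart of the covering families of Esmer et al. (2023).

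**Lemma 5.** *Fix $\gamma\in(0,1)$. For every $r\ge1$ there is a family $\mathcal F_r$ of $O(r^4\beta(\gamma)^r)$ subsets of $[r]$ with the following property. For every $S\subseteq[r]$ and all nonnegative profits on $S$, some $X\in\mathcal F_r$ satisfies $X\subseteq S$ and $c(X)\ge\gamma c(S)$.*

The second follower is the *first-fit* rule. It scans the items in index order and packs each item of positive profit that still fits.

**Proposition 1.** *First-fit satisfies A5. Against this follower, the leader's problem can be solved deterministically in time $2^n|I|^{O(1)}$, and for every $\varepsilon>0$ by a randomized algorithm in time $2^{(\sigma+\varepsilon)n}|I|^{O(1)}$.*

### 4.2. The Threshold and the Optimal Exponent

**Corollary 1.** *(i) If $\alpha(n)=O(\log n/n)$, then the leader's problem is polynomially solvable for some polynomial-time $\alpha$-approximation algorithm of the follower.*

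*(ii) If $\alpha(n)=\omega(\log n/n)$, then it is not polynomially solvable for any set of $\alpha$-accurate algorithms, unless CIRCUIT SAT has a randomized algorithm with running time $2^{o(m)}|\varphi|^{O(1)}$.*

*(iii) If $\alpha(n)\ge(\log n)^{1+\eta}/n$ for some $\eta>0$ and all large $n$, then the same conclusion holds unless 3-SAT with $m$ variables has a randomized algorithm with running time $2^{O(m^{1-\eta'})}$ for some $\eta'>0$.*

The assumption in part (iii) is a randomized form of the Satisfiability Hypothesis, which MIT Hardness Group et al. (2026) discuss as a replacement for the Exponential Time Hypothesis. The next statement needs no complexity assumption.

**Corollary 2.** *Let $\alpha(n)=\omega(\log n/n)$ and $\sup_n\alpha(n)<1$. Consider all $\delta\ge0$ such that, for some $\alpha$-approximation algorithm of the follower, the leader's problem has a randomized algorithm with running time $\beta(\alpha(n))^{\delta n}|I|^{O(1)}$. The infimum of these $\delta$ equals $\sigma$. The same holds for the class of A5 algorithms, with $2$ in place of $\beta(\alpha(n))$.*

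**Example 2.** Table 1 lists some values of $\beta$. Suppose that $\sigma=1$, that is, exhaustive search has the optimal base for CIRCUIT SAT. Then no $1/2$-approximate follower lets the leader achieve a base below $1.25$. On the other hand, suitable polynomial-time $1/2$-approximate followers let her come arbitrarily close to it. For vanishing guarantees with $\alpha(n)=\omega(\log n/n)$, the benchmark is $\exp((1/e+o(1))\alpha(n)n)$. ■

**Table 1.** The base $\beta(\alpha)$, rounded to three decimals.

| $\alpha$ | $1/10$ | $1/2$ | $2/3$ | $3/4$ | $9/10$ | $1$ |
|---|---|---|---|---|---|---|
| $\beta(\alpha)$ | 1.039 | 1.250 | 1.385 | 1.472 | 1.697 | 2 |

## 5. Conclusion

The hardness of leading an inexact follower does not depend on local optimality, on integer leader variables or on large numbers. A guarantee of $n^{-1+\delta}$ already forces strong NP-hardness. Under the assumption of Corollary 1(ii), hardness persists for every guarantee in $\omega(\log n/n)$, and this range is best possible.

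Three questions remain. The reduction in Theorem 2 is randomized, and a deterministic one would require explicit codes. Our upper bounds concern specific followers, so the exact running time against the cost-to-weight greedy rule is not determined. Finally, our hard instances couple the profits of different items. They do not cover the separable defender-attacker model used in the experiments of Zare et al. (2020).

## References

Abrahamson, K. A., Downey, R. G. and Fellows, M. R. (1995), 'Fixed-parameter tractability and completeness IV: On completeness for W[P] and PSPACE analogues', *Annals of Pure and Applied Logic* **73**, 235–276.

Amaldi, E. and Kann, V. (1995), 'The complexity and approximability of finding maximum feasible subsystems of linear relations', *Theoretical Computer Science* **147**, 181–210.

Besançon, M., Anjos, M. F. and Brotcorne, L. (2021), 'Complexity of near-optimal robust versions of multilevel optimization problems', arXiv:2011.00824.

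Briest, P., Gualà, L., Hoefer, M. and Ventre, C. (2012), 'On Stackelberg pricing with computationally bounded customers', *Networks* **60**, 31–44.

Buchheim, C. and Duer, L. T. (2026), 'Parameterized complexity of bilevel linear optimization', arXiv:2612.28938.

Caprara, A., Carvalho, M., Lodi, A. and Woeginger, G. J. (2014), 'A study on the computational complexity of the bilevel knapsack problem', *SIAM Journal on Optimization* **24**, 823–838.

Dobkin, D., Lipton, R. J. and Reiss, S. (1979), 'Linear programming is log-space hard for P', *Information Processing Letters* **8**, 96–97.

Dobzinski, S. and Nisan, N. (2010), 'Mechanisms for multi-unit auctions', *Journal of Artificial Intelligence Research* **37**, 85–98.

Esmer, B. C., Kulik, A., Marx, D., Neuen, D. and Sharma, R. (2022), 'Faster exponential-time approximation algorithms using approximate monotone local search', arXiv:2206.13481.

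Esmer, B. C., Kulik, A., Marx, D., Neuen, D. and Sharma, R. (2023), 'Approximate monotone local search for weighted problems', arXiv:2308.15306.

Gan, J., Han, M., Wu, J. and Xu, H. (2023), 'Robust Stackelberg equilibria', arXiv:2304.14990.

Grüne, C., Henke, D., Rotenberg, E. and Wulf, L. (2025), 'The complexity of Stackelberg pricing games', arXiv:2511.05700.

Guruswami, V. (2003), 'List decoding from erasures: Bounds and code constructions', *IEEE Transactions on Information Theory* **49**, 2826–2833.

Halldórsson, M. M. (2000), 'Approximations of weighted independent set and hereditary subset problems', *Journal of Graph Algorithms and Applications* **4**, 1–16.

Håstad, J. (1999), 'Clique is hard to approximate within $n^{1-\varepsilon}$', *Acta Mathematica* **182**, 105–142.

Marx, D. (2013), 'Completely inapproximable monotone and antimonotone parameterized problems', *Journal of Computer and System Sciences* **79**, 144–151.

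MIT Hardness Group, Brunner, J., Demaine, E. D., Frei, F., Gomez, T., Hecher, M., Li, J. and Lynch, J. (2026), 'ETH is dead, long live SH', arXiv:2611.02650.

OpenAI (2026), 'The exponential time hypothesis is false', preprint, github.com/openai/math.

Papadimitriou, C., Schapira, M. and Singer, Y. (2008), 'On the hardness of being truthful', *Proceedings of FOCS 2008*, 250–259.

Pferschy, U., Nicosia, G., Pacifici, A. and Schauer, J. (2021), 'On the Stackelberg knapsack game', *European Journal of Operational Research* **291**, 18–31.

Shi, X., Prokopyev, O. A. and Ralphs, T. K. (2023), 'Mixed integer bilevel optimization with a $k$-optimal follower: a hierarchy of bounds', *Mathematical Programming Computation* **15**, 1–51.

Zare, M. H., Prokopyev, O. A. and Sauré, D. (2020), 'On bilevel optimization with inexact follower', *Decision Analysis* **17**, 74–95.

Zuckerman, D. (2007), 'Linear degree extractors and the inapproximability of Max Clique and Chromatic Number', *Theory of Computing* **3**, 103–128.

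## Appendix. Proofs

**Proof of Lemma 1.** The function $\lambda$ is continuous on $(0,1]$, and $(\ln\lambda)'=-\ln(1-\alpha)/\alpha^2>0$ on $(0,1)$. The ratio $\lambda/\alpha=(1-\alpha)^{1/\alpha-1}$ lies in $[1/e,1]$ and tends to $1/e$ as $\alpha\to0$. Together with $\lambda/2\le\ln(1+\lambda)\le\lambda$, this gives all assertions except the last.

The largest term of $\beta^n=\sum_j\binom nj\lambda^j$ has index $k=\lfloor(n+1)\lambda/(1+\lambda)\rfloor$. Hence $\binom nk\lambda^k\ge\beta^n/(n+1)$. If $k=0$, the claim follows from $Q\ge1$.

Otherwise let $s=\lfloor k/\alpha\rfloor$. Since $\lambda\le\alpha$, we have $k/\alpha<n+1$, so $k\le s\le n$. Also $k-1<\alpha s\le k$, so $\lceil\alpha s\rceil=k$. It remains to show that $\binom sk\lambda^k\le1$. For $\alpha=1$ this holds because $s=k$. For $\alpha<1$ we use the identity

$$
\binom sk\lambda^k=\left[\binom sk\alpha^k(1-\alpha)^{s-k}\right](1-\alpha)^{k/\alpha-s}.\tag{2}
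$$

The bracket is a probability, and the last exponent is nonnegative. ■

**Proof of Lemma 2.** The profit of $X$ is nonnegative and every item has profit at most $1$. So no item of $X$ has profit below $1-n$. Moreover, $|X|\ge c(\mathbf y)^\top\mathbf x\ge\alpha(n)|\{i:c_i(\mathbf y)=1\}|$. ■

**Proof of Theorem 1.** Let $\operatorname{ind}(G)$ be the independence number of a graph $G$ on $[n]$. We use the theorem of Håstad (1999) and Zuckerman (2007): for every $\zeta\in(0,1/2)$, it is NP-hard to distinguish $\operatorname{ind}(G)\ge n^{1-\zeta}$ from $\operatorname{ind}(G)\le n^\zeta$.

For each edge $ij\in E(G)$ with $i<j$, introduce a variable $y_{ij}\in[0,1]$. With $M=2n+1$, consider the slack instance with $f=-\sum_ix_i$ and

$$
c_i(\mathbf y)=1-M\sum_{j>i,\ ij\in E(G)}y_{ij}-M\sum_{j<i,\ ji\in E(G)}(1-y_{ji}).
$$

All coefficients are integers of magnitude $O(n^2)$, and all profits are at most $1$. The function $F$ takes finitely many values, so its minimum $z^*$ is attained.

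For an edge $ij$ we have $c_i+c_j\le2-M<2(1-n)$. Thus $J(\mathbf y)=\{i:c_i(\mathbf y)\ge1-n\}$ is an independent set. By Lemma 2 and (1), $-F(\mathbf y)\le|J(\mathbf y)|$ for every $\mathbf y$.

Conversely, let $S$ be a maximum independent set. Choose each $y_{ij}\in\{0,1\}$ so that the penalty $M$ falls on an endpoint outside $S$. Then $c_i=1$ for all $i\in S$. Lemma 2 and (1) give

$$
\alpha(n)\operatorname{ind}(G)\le-z^*\le\operatorname{ind}(G).
$$

Take a rational $\zeta<\min\{\delta,1\}/2$ and $\theta=-\lfloor n^\zeta\rfloor-1$. For large $n$, the case $\operatorname{ind}(G)\ge n^{1-\zeta}$ gives $z^*\le-n^{\delta-\zeta}\le\theta$. The case $\operatorname{ind}(G)\le n^\zeta$ gives $z^*>\theta$. This proves strong NP-hardness.

Finally, a decision with the stated approximation guarantee yields an independent set $J(\mathbf y)$ of size at least $\operatorname{ind}(G)/n^{1-\eta}$. This set is computable from $\mathbf y$, and its size distinguishes the two cases for $\zeta=\eta/3$. ■

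**Proof of Lemma 3.** Introduce a variable $y_v\in[0,1]$ for every node $v$ of the circuit. Define $\mathcal Y$ by the following constraints:

- $y_v\le y_u$ for each AND gate $v$ and each predecessor $u$ of $v$;
- $y_v\le\sum_u y_u$ for each OR gate $v$, where the sum is over its predecessors;
- $y_v=1$ for the output node.

The *height* of a node is the length of a longest path ending at it. Let $D$ be the largest height, and let $\Delta\ge2$ bound the fan-in. Set $M=(n+1)\Delta^D$, which has polynomial encoding length, and $c_i(\mathbf y)=1-My_{e_i}$.

If $S$ is admissible, the truth values of the nodes form a point of $\mathcal Y$ at which $c_i=1$ for all $i\in S$. Hence $\mathcal Y\neq\emptyset$, and (ii) follows from Lemma 2.

For (i), let $X$ be a response to some $\mathbf y\in\mathcal Y$. By Lemma 2, $y_{e_i}\le n/M<\Delta^{-D}$ for all $i\in X$. Evaluate the circuit with $e_i=0$ exactly for $i\in X$. We claim that every false node $v$ of height $j$ has $y_v<\Delta^{j-D}$.

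The claim holds for inputs and for empty OR gates. A false AND gate has a false predecessor, which bounds its variable. A false OR gate has at most $\Delta$ predecessors, all of them false. So the claim follows by induction on $j$. The output variable equals $1$, so the output is true and $X$ is admissible. ■

**Proof of Lemma 4.** Note that $2^m\le\binom nk\le2^n$, so $m\le n$.

*Step 1: the code.* Let $b=\lceil\sqrt{m\log n}\,\rceil$ and $L=\lceil m/b\rceil$. Split an assignment $a\in\{0,1\}^m$ into nonempty blocks $a_1,\dots,a_L$ of lengths $b_l\le b$. Put $m_l=b_1+\dots+b_l$ and $m_0=0$.

Write $q(j)=\binom jk$. For $l=0,\dots,L$, let $s_l$ be the least $j\in\{s,\dots,n\}$ with $q(j)\ge2^{-m_l}q(n)$. Then $n=s_0\ge s_1\ge\dots\ge s_L\ge s$. We also have

$$
q(s_l)\le n2^{-m_l}q(n).
$$

If $s_l=s$, this follows from the hypothesis. Otherwise it follows from the minimality of $s_l$ and from $q(j)/q(j-1)=j/(j-k)\le n$ for $k<j\le n$. Consequently, for $l\ge1$,

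$$
\rho_l:=q(s_l)/q(s_{l-1})\le n2^{-b_l}.\tag{3}
$$

For each $l$ and each $u\in\{0,1\}^{b_l}$, draw an independent uniformly random ordering $\pi_{l,u}$ of $[n]$. Assign the set $[n]$ to the empty prefix. Recursively, let $S(a_1,\dots,a_l)$ consist of the first $s_l$ elements of $S(a_1,\dots,a_{l-1})$ in the ordering $\pi_{l,a_l}$.

*Step 2: all lists are short.* For a $k$-set $X$ and a prefix $(a_1,\dots,a_{l-1})$, define the list

$$
\Lambda(X;a_1,\dots,a_{l-1})=\{u\in\{0,1\}^{b_l}:\ X\subseteq S(a_1,\dots,a_{l-1},u)\}.
$$

Condition on the orderings of the levels below $l$. The sets $S(a_1,\dots,a_{l-1},u)$ are then independent uniform $s_l$-subsets of one fixed $s_{l-1}$-set. Each contains $X$ with probability at most $\rho_l$. By (3), the list has at least $6n$ members with probability at most

$$
\binom{2^{b_l}}{6n}\rho_l^{6n}\le(e/6)^{6n}\le2^{-6n}.
$$

There are at most $2^n$ sets $X$ and fewer than $2^m\le2^n$ such prefixes. Hence, with probability at least $1-2^{-4n}$, all lists have fewer than $6n$ members. Generating the orderings from fair coins to within total variation distance $1/100$ keeps this probability above $9/10$.

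*Step 3: short names for list members.* Choose a prime $p$ with $18bn^2<p\le36bn^2$. For $\tau\in\mathbb F_p$ and a bit string $u$, let $H_\tau(u)=\sum_ju_j\tau^{j-1}\in\mathbb F_p$. Two distinct strings of the same length, at most $b$, collide for fewer than $b$ values of $\tau$. A list with fewer than $6n$ members contains fewer than $18n^2$ pairs. So some $H_\tau$ is injective on it.

*Step 4: the circuit.* By De Morgan's laws, every Boolean circuit $\chi$ has a monotone version $\chi^+$ of proportional size, with one input for each literal. It outputs $\chi(a)$ when exactly the literals true under $a$ are set to one. By monotonicity, it outputs at least $\chi(a)$ when these and possibly other literals are set to one.

For each $l$, $u$ and $i$, let $\chi_{l,u,i}(a_1,\dots,a_{l-1})$ be a circuit that tests whether $i\in S(a_1,\dots,a_{l-1},u)$. With the orderings hard-wired, it can be built in time $(n2^b)^{O(1)}$. For $l=1$ it is a constant.

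For each sequence $\mu=(\tau_1,v_1,\dots,\tau_L,v_L)\in\mathbb F_p^{2L}$ we build a monotone circuit $C_\mu$. It contains the following nodes, created for $l=1,\dots,L$ in turn.

- For each $u\in\{0,1\}^{b_l}$ with $H_{\tau_l}(u)=v_l$, there is a node
$$
U_{l,u}=\bigwedge_{i\in[n]}\big(e_i\vee\chi^+_{l,u,i}\big),
$$
where $\chi^+_{l,u,i}$ reads the literal nodes of blocks $1,\dots,l-1$.
- For each literal of a variable in block $l$, there is a *literal node*. It is the OR of those nodes $U_{l,u}$ for which $u$ makes the literal true.

The output of $C_\mu$ is $\varphi^+\wedge\bigwedge_l\bigvee_uU_{l,u}$, where $\varphi^+$ reads all the literal nodes. The final circuit is

$$
C=\bigwedge_{\tau_1}\bigvee_{v_1}\ \cdots\ \bigwedge_{\tau_L}\bigvee_{v_L}C_\mu .
$$

There are $p^{2L}\le(36n^3)^{2L}$ sequences $\mu$, and each $C_\mu$ is built in time $(n2^b|\varphi|)^{O(1)}$. The quantities $b$, $\log n$ and $L\log n$ are all $O(\sqrt{m\log n})$. This gives the stated time bound.

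*Step 5: proof of (i).* Let $\varphi(a)=1$ and $S=S(a_1,\dots,a_L)$, so that $|S|\ge s$. Set $e_i=0$ exactly for $i\in S$. Answer each $\tau_l$ by $v_l=H_{\tau_l}(a_l)$, and consider the resulting $C_\mu$.

We show by induction on $l$ that $U_{l,a_l}$ is true. By the induction hypothesis, all literals true under $a_1,\dots,a_{l-1}$ have true literal nodes. Hence $\chi^+_{l,a_l,i}$ is true for every $i\in S\subseteq S(a_1,\dots,a_l)$. For $i\notin S$ we have $e_i=1$. So $U_{l,a_l}$ is true.

It follows that $\varphi^+$ and $C_\mu$ are true. Since the $\tau_l$ were arbitrary, $C$ is true and $S$ is admissible.

*Step 6: proof of (ii).* Suppose that all lists have fewer than $6n$ members and that a $k$-set $X$ is admissible. We show that $\varphi$ is satisfiable. Set $e_i=0$ exactly for $i\in X$. We choose $(\tau_l,v_l,a_l)$ for $l=1,\dots,L$, maintaining two properties:

(a) the subexpression of $C$ indexed by $(\tau_1,v_1,\dots,\tau_l,v_l)$ is true;

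(b) in every $C_\mu$ whose index begins with this sequence, and for every $j\le l$, the node $U_{j,a_j}$ is the only true node of the form $U_{j,u}$.

Both properties hold for $l=0$. Assume them for $l-1$. By (b), the literal nodes of the first $l-1$ blocks describe exactly $a_1,\dots,a_{l-1}$. Therefore, in each of these circuits $C_\mu$, an existing node $U_{l,u}$ is true if and only if $u$ belongs to $\Lambda:=\Lambda(X;a_1,\dots,a_{l-1})$.

Choose $\tau_l$ so that $H_{\tau_l}$ is injective on $\Lambda$. By (a), some $v_l$ makes the next subexpression true. Then some $C_\mu$ within that subexpression is true, so it has a true node $U_{l,u}$. Thus some $u\in\Lambda$ has $H_{\tau_l}(u)=v_l$. This $u$ is unique, and taking $a_l=u$ establishes (a) and (b) for $l$.

For $l=L$ we obtain a true circuit $C_\mu$ whose literal nodes describe exactly $a$. Hence $\varphi(a)=1$. ■

**Proof of Theorem 2.** Given $\varphi$ with $m\ge1$ inputs, let $n$ be the least integer with $Q(n,\alpha(n))\ge2^m$. It exists by Lemma 1, because $\alpha(n)n/\log n\to\infty$. It can be found in time polynomial in $n$. Since $Q(1,\alpha(1))=1$ and $Q(n,\alpha(n))\le2^n$, we have $n\ge\max\{2,m\}$.

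The monotonicity of $\alpha$ and $\beta$, Lemma 1 and the minimality of $n$ give

$$
\beta(\alpha(n))^n\le2\beta(\alpha(n-1))^{n-1}\le2n\,Q(n-1,\alpha(n-1))<2n\,2^m.\tag{4}
$$

By Lemma 1 again,

$$
\alpha(n)n=O(m+\log n).\tag{5}
$$

As $\alpha(n)n/\log n\to\infty$, this forces $\log n=o(m)$. In particular $\log n\le m$ for large $m$. Bounded values of $m$ are handled by enumeration.

Let $s$ attain the maximum in $Q(n,\alpha(n))$, and put $k=\lceil\alpha(n)s\rceil$. Apply Lemma 4. If $\emptyset$ is not admissible, then no set is, and we report that $\varphi$ is unsatisfiable. Otherwise apply Lemma 3 and take $\theta=-k$.

If $\varphi$ is satisfiable, there is a decision to which every $h\in\mathcal H$ responds with at least $k$ items. By (1), $F\le\theta$ at that decision. If $\varphi$ is unsatisfiable, then with probability at least $9/10$ all admissible sets have fewer than $k$ items. In that event every response has fewer than $k$ items, so $F>\theta$ on all of $\mathcal Y$.

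The assumed algorithm, repeated a constant number of times, therefore decides $\varphi$ with bounded error. By (4), the total time is

$$
2^{\delta m+O(\sqrt{m\log n})}|\varphi|^{O(1)}.\tag{6}
$$

Since $\log n=o(m)$, the theorem follows. ■

**Proof of Lemma 5.** Write $\lambda=\lambda(\gamma)$ and $\beta=\beta(\gamma)$. Fix a sequence $(i_1,\dots,i_s)$ of distinct elements of $[r]$ with $s\ge1$, and let $k=\lceil\gamma s\rceil$. Call a subset $X$ of these elements *good* if $|X\cap\{i_1,\dots,i_j\}|\ge\gamma j$ for all $j\le s$.

We first apply the cycle lemma. For any $k$-subset $X$, the numbers $\mathbf 1[i_j\in X]-\gamma$ have a nonnegative sum. Rotating them to start just after a minimal partial sum makes all partial sums nonnegative. So every $k$-subset has a good cyclic shift, and at least $\binom sk/s$ of the $k$-subsets are good.

Next, let $B_j=\binom sj\gamma^j(1-\gamma)^{s-j}$. The largest of these probabilities is at least $1/(s+1)$, and it occurs at $j=\lfloor(s+1)\gamma\rfloor\in\{k-1,k\}$. Since $s-k+1>(1-\gamma)s$,

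$$
\frac{B_k}{B_{k-1}}=\frac{(s-k+1)\gamma}{k(1-\gamma)}\ge\frac{\gamma s}{k}\ge\gamma .
$$

Hence $B_k\ge\gamma/(s+1)$. Now use (2), together with $k/\gamma-s<1/\gamma$ and $(1-\gamma)^{1/\gamma}\ge(1-\gamma)/e$. This yields

$$
\binom sk\lambda^k\ge\frac{\gamma(1-\gamma)}{e(s+1)}.
$$

Sample a subset of $[r]$ by including each element independently with probability $\lambda/\beta$. A given $k$-set is drawn with probability $\lambda^k\beta^{-r}$. So the sample is good with probability at least

$$
\rho:=\frac{\gamma(1-\gamma)}{e\,r(r+1)}\,\beta^{-r}.
$$

There are at most $r^{r+1}$ sequences. By the union bound, $\lfloor(r+1)\ln r/\rho\rfloor+1$ independent samples contain a good set for every sequence with positive probability. Let $\mathcal F_r$ consist of such samples together with $\emptyset$.

Given a nonempty $S$, list it in order of nonincreasing profit and take a good $X\in\mathcal F_r$. With $c_{i_{s+1}}:=0$,

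$$
c(X)=\sum_{j=1}^s(c_{i_j}-c_{i_{j+1}})\,|X\cap\{i_1,\dots,i_j\}|\ge\gamma c(S).\qquad■
$$

**Proof of Theorem 3.** We may assume $\varepsilon\le1$. Choose $\varepsilon'>0$ with $(1+\varepsilon')^4\le1+\varepsilon/3$. Write $\psi=\ln\beta$, $\bar\alpha=\sup_n\alpha(n)$ and $\alpha=\alpha(n)$.

*Step 1: parameters.* We find an integer $R\ge2$ and a finite set of rationals in $(0,1)$, both independent of $n$. For every $n$, we then compute a member $\gamma$ of this set and an integer $P\ge1$ such that

$$
(1-1/R)\,\gamma/P\ge\alpha\qquad\text{and}\qquad\psi(\gamma)/P\le(1+\varepsilon')^3\psi(\alpha).\tag{7}
$$

By Lemma 1, there is a rational $\gamma_0\in(0,1)$ with $\psi(\gamma_0)/\gamma_0\le(1+\varepsilon')\psi(x)/x$ for all $x\in(0,\gamma_0]$. Fix a positive rational $\alpha_1\le\gamma_0/2$ so small that $x/\lfloor x\rfloor\le1+\varepsilon'$ for all $x\ge\gamma_0/(2\alpha_1)$. Require $R/(R-1)\le1+\varepsilon'$.

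If $\alpha\le\alpha_1$, take $\gamma=\gamma_0$ and $P=\lfloor(1-1/R)\gamma_0/\alpha\rfloor$. Then $\gamma_0/P\le(1+\varepsilon')^2\alpha$, and (7) follows.

If $\alpha_1<\alpha\le\bar\alpha$, take $P=1$, and let $\gamma$ be the least multiple of $1/R$ with $(1-1/R)\gamma\ge\alpha$. As $R$ grows, $\gamma-\alpha$ tends to zero uniformly. The function $\psi$ is uniformly continuous and bounded away from zero on $[\alpha_1,1]$. So a large enough $R$ ensures both $\gamma<1$ and (7).

For each of the finitely many values of $\gamma$, use Lemma 5 to fix an integer $r$ and a family $\mathcal F_r$ with $|\mathcal F_r|\le\beta(\gamma)^{(1+\varepsilon')r}$. These families have constant size and are hard-wired into the algorithms.

*Step 2: a small family of solutions.* Split the items into at most $\min\{P,n\}$ *parts* of size at most $\lceil n/P\rceil$. Split each part into *groups* of size $r$, except possibly one shorter group. Place a copy of $\mathcal F_r$ on each group, restricted to the existing items if the group is short.

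A member of $\mathcal F$ is formed by choosing one part and taking the union of one member from each of its groups. By (7), the number $N$ of such choices satisfies

$$
N\le n\,|\mathcal F_r|^{\,n/(Pr)+2}=O(n)\,\beta(\alpha)^{(1+\varepsilon/3)n}.\tag{8}
$$

Let $S$ be any set of items with nonnegative profits. One part holds at least a $1/P$ fraction of $c(S)$. Applying Lemma 5 in each of its groups gives an $X\in\mathcal F$ with $X\subseteq S$ and $c(X)\ge(\gamma/P)c(S)$.

*Step 3: rounding the weights.* Consider pairs $(T,j)$ with $T\subseteq[n]$, $|T|\le R$, $w(T)\le d$ and $j\in[n]$. Call $X$ *safe* if, for some such pair, $w_i\le w_j$ for all $i\in X\setminus T$ and

$$
\sum_{i\in X\setminus T}\lceil nw_i/w_j\rceil\le n\,(d-w(T))/w_j.\tag{9}
$$

Safe sets are feasible, and their subsets are safe.

Every feasible set $S$ with positive profits has a safe subset $S'$ with $c(S')\ge(1-1/R)c(S)$. If $|S|\le R$, take $T=S'=S$. Otherwise, let $T_0$ consist of the $R$ heaviest items of $S$. Let $j$ be its lightest item and $i_0$ its least profitable one. Take $T=T_0\setminus\{i_0\}$ and $S'=S\setminus\{i_0\}$. Then $c_{i_0}\le c(S)/R$. Rounding up adds at most $n$ to the left side of (9). Removing $i_0$ frees $nw_{i_0}/w_j\ge n$ units of capacity, so (9) holds.

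*Step 4: the follower.* Let $\mathcal G$ be the family of safe members of $\mathcal F$. It contains $\emptyset$ and does not depend on the profits. Algorithm $h$ returns a member of $\mathcal G$ of maximum profit, breaking ties by maximizing $\kappa(X)=\sum_{i\in X}2^i$. Apply Step 3 and then Step 2 to an optimal knapsack solution that has only items of positive profit. By (7), $h$ is an $\alpha$-approximation algorithm.

For each part and each pair $(T,j)$, form a layered digraph with one layer per group. A node records the value accumulated so far on the left side of (9). This value is an integer of at most $n^2$, and we require that it not exceed the right side. An arc selects a member of the next group's family whose items outside $T$ weigh at most $w_j$, and it is labelled by that member.

Join these digraphs through a common source and sink by arcs with empty labels. Delete all nodes that lie on no source-sink path. The result is acyclic and has size $n^{O(R)}$. The labels along a source-sink path are disjoint, and their unions are exactly the members of $\mathcal G$. Hence $h$ is a longest-path computation and runs in polynomial time.

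*Step 5: the leader.* A set $X\in\mathcal G$ maximizes an additive function $\xi$ over $\mathcal G$ if and only if there are node potentials $\pi$ with

$$
\pi_v-\pi_u\ge\xi(Z)\ \text{ for every arc $(u,v)$ with label $Z$},\qquad\pi_{\rm sink}-\pi_{\rm source}\le\xi(X).\tag{10}
$$

Furthermore, $X=\mathbf x^h(\mathbf y)$ if and only if $X$ maximizes both $c(\mathbf y)$ and $c(\mathbf y)+\tau\kappa$ over $\mathcal G$ for some $\tau\in(0,1]$.

For a fixed $X\in\mathcal G$, write (10) for these two functions, with separate potentials. Add the constraints $\mathbf y\in\mathcal Y$, $f(\mathbf y,X)\le\theta$ and $0\le\tau\le1$, and maximize $\tau$. This is a linear program of polynomial size. It has a positive optimum exactly when some decision induces the response $X$ and has value at most $\theta$.

Safety of $X$ can also be tested in polynomial time. Running both tests for all $N$ choices proves (i), by (8).

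For (ii), index the choices by bit strings of length $m=(1+\varepsilon/3)\,n\log\beta(\alpha)+O(\log n)$. The two tests together run in deterministic polynomial time, so they can be written as a circuit with $m$ inputs and size $|I|^{O(1)}$. Apply a CIRCUIT SAT algorithm with exponent $\sigma+\varepsilon/3$. The bound follows from $(\sigma+\varepsilon/3)(1+\varepsilon/3)\le\sigma+\varepsilon$. ■

**Proof of Proposition 1.** First-fit packs only items of positive profit. A positive item that it rejects did not fit when it was scanned, so it does not fit at the end. Thus A5 holds.

The response depends only on the set $S$ of items of positive profit; call it $X_S$. For each $S\subseteq[n]$, maximize $\tau\le1$ subject to

$$
\mathbf y\in\mathcal Y,\qquad c_i(\mathbf y)\ge\tau\ \ (i\in S),\qquad c_i(\mathbf y)\le0\ \ (i\notin S),\qquad f(\mathbf y,X_S)\le\theta .
$$

The answer is yes exactly when one of these $2^n$ linear programs has a positive optimum. The test for a given $S$ is also a circuit with $n$ inputs and size $|I|^{O(1)}$, which gives the randomized bound. ■

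**Proof of Corollary 1.** For (i), we have $\alpha(n)\le1/2$ for all but finitely many $n$. For those $n$ apply Theorem 3 to $\min\{\alpha,1/2\}$. By Lemma 1, $\beta(\alpha(n))^n\le e^{\alpha(n)n}=n^{O(1)}$. For the remaining, bounded values of $n$, let the follower optimize over all feasible sets, with ties broken by $\kappa$. Step 5 above then applies with a digraph that has one arc for each feasible set.

Part (ii) is Theorem 2 with $\delta=0$.

In part (iii), relation (5) gives $\log n=O(m^{1/(1+\eta)})$. With $\delta=0$, the bound (6) becomes $2^{O(m^{1-\eta'})}|\varphi|^{O(1)}$, where $\eta'=\eta/(2+2\eta)$. A 3-CNF formula with $m$ variables is a circuit of size $O(m^3)$. ■

**Proof of Corollary 2.** Every $\alpha$-approximation algorithm is $\alpha$-accurate, and every A5 algorithm is $1$-accurate. Theorem 2 therefore shows that both infima are at least $\sigma$. Theorem 3(ii) and Proposition 1 show that they are at most $\sigma$. ■
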